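# Loss-Efficient Tuning Parameter Selection in High-Dimensional Cox Regression With or Without Proportional Hazards

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Ni and Cai (2017) asked whether an information criterion can tune penalized Cox regression with asymptotically the smallest attainable loss. We prove that a Takeuchi-type criterion does so over the continuum of tuning parameters, for the Lasso and for SCAD and MCP penalties of moderate concavity. The dimension $d$ may grow exponentially in a small power of the sample size $n$, and the Cox model may be false. Loss is measured in excess of the best Cox approximation. We assume time-independent sub-Gaussian covariates, a bounded linear predictor, a non-vanishing final risk set and well-conditioned information matrices. Model size is capped at no more than $n$ divided by a power of $\log(nd)$. The effective sparsity must exceed a power of $\log(nd)$ and lie a logarithmic factor below the cap. We also prove a converse. A generalized information criterion based on model size can be efficient for all such correctly specified models only if the penalty is the Lasso and the criterion is asymptotically AIC. AIC does work for the Lasso there, but it can fail when one covariate is omitted.

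**KEY WORDS:** Cox proportional hazards model; degrees of freedom; generalized information criterion; loss efficiency; model misspecification; tuning parameter selection.

## 1. Introduction

Penalized Cox regression is a standard way to build prognostic scores from many covariates. Common penalties are the Lasso (Tibshirani, 1997), SCAD (Fan & Li, 2001) and MCP (Zhang, 2010). When many effects are small, the true model cannot be identified, and a tuning rule should be judged by the loss of the fit it selects. A rule is *loss efficient* if this loss, divided by the smallest loss among the candidate fits, tends to one (Shibata, 1981; Li, 1987).

Ni & Cai (2017) studied selection consistency of the generalized information criterion (GIC) in the Cox model when $d^4/n\to0$. They left open whether AIC is loss efficient, and how such criteria behave when no candidate model is true. Oracle inequalities for the Cox Lasso (Huang et al., 2013) do not settle these questions, because they give rates at a theoretically prescribed tuning parameter.

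For linear and generalized linear models, Zhang et al. (2010) and Flynn et al. (2013) proved efficiency of AIC when $d/n\to0$. Their conditions make shrinkage negligible. Under their explicit sufficient conditions, the approximation error of the full model dominates the estimation error. Zou et al. (2007) and Zhang (2010) derived degrees of freedom under Gaussian errors, and Umezu et al. (2019) derived bias corrections in fixed dimension. Bellec & Zhang (2021) gave oracle inequalities for Stein's risk estimate over finitely many estimators under Gaussian errors. Miolane & Montanari (2021) obtained results uniform in the Lasso parameter for Gaussian designs with $d$ proportional to $n$, where the loss does not vanish.

We treat the case in which the best loss tends to zero, shrinkage matters to first order, and $d$ may far exceed $n$. Under the conditions of Section 3, a sandwich criterion estimates the excess loss with vanishing relative error, simultaneously for all competitive fits (Theorem 1). It is therefore efficient (Theorem 2). No minimum signal, irrepresentable condition or model for the hazard is needed. Theorem 3 shows that no criterion of GIC form has this property.

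## 2. Information Criteria under a Working Cox Model

Let $(X_i,\Delta_i,Z_i)$, $i=1,\dots,n$, be independent copies of an observed time $X\in[0,\tau]$, a failure indicator $\Delta$ and a time-independent covariate $Z\in\mathbb R^d$. Their law and $d$ may depend on $n$. Put

$$\pi_{li}(\beta)=\frac{I(X_i\ge X_l)e^{\beta^TZ_i}}{\sum_jI(X_j\ge X_l)e^{\beta^TZ_j}},\qquad \bar Z_l=\sum_i\pi_{li}Z_i,\qquad \ell_n(\beta)=\sum_l\Delta_l\log\pi_{ll}(\beta).$$

The penalty is $P_\lambda(t)=\lambda^2\rho(t/\lambda)$ for $t\ge0$, where $\rho(0)=0$ and $\rho'(0)=1$. We require $\rho'$ to be nonnegative, continuous and piecewise linear with finitely many knots, and $-\kappa\le\rho''\le0$ for some $\kappa\in[0,1)$. At a knot, $\rho''$ is the right derivative. This class contains the Lasso ($\kappa=0$), SCAD and MCP.

Write $\alpha$ for the support of $\beta$, and let $K_n$ be an integer cap on model size. A *candidate* is a pair $(\lambda,\beta)$ with $\lambda>0$ and $|\alpha|\le K_n$ such that $\beta$ is stationary for $\ell_n(\beta)-n\sum_jP_\lambda(|\beta_j|)$:

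$$n^{-1}\partial_j\ell_n(\beta)=P_\lambda'(|\beta_j|)\,\mathrm{sgn}(\beta_j)\quad(j\in\alpha),\qquad n^{-1}|\partial_j\ell_n(\beta)|\le\lambda\quad(j\notin\alpha).$$

Let $\mathcal C$ be the set of candidates. It contains every local maximizer within the cap. The criterion of Ni & Cai (2017) is

$$\mathrm{GIC}=n^{-1}\{-\ell_n(\beta)+a_n|\alpha|\},$$

where $a_n\ge0$ is nonrandom, and $a_n=1$ gives AIC.

At $\beta$, define

$$\hat H=-n^{-1}\nabla^2\ell_n,\qquad \hat\xi_i=\Delta_i(Z_i-\bar Z_i)-\sum_l\Delta_l\pi_{li}(Z_i-\bar Z_l),\qquad \hat\Gamma=n^{-1}\sum_i\hat\xi_i\hat\xi_i^T,$$

and $\Omega=\mathrm{diag}\{\rho''(|\beta_j|/\lambda):j\in\alpha\}$. A subscript $\alpha$ denotes a principal submatrix. We study

$$\mathrm{TIC}=n^{-1}\{-\ell_n(\beta)+\widehat{\mathrm{df}}\},\qquad \widehat{\mathrm{df}}=\mathrm{tr}\{(\hat H_\alpha+\Omega)^{-1}\hat\Gamma_\alpha\}.$$

We set $\widehat{\mathrm{df}}=0$ if $\alpha$ is empty, and $\widehat{\mathrm{df}}=\infty$ if $\hat H_\alpha+\Omega$ is not positive definite. This form of correction is due to Takeuchi (1976) and Konishi & Kitagawa (1996), and the residuals $\hat\xi_i$ are those of Lin & Wei (1989). A criterion *selects* any candidate at which it is within $1/n$ of its infimum.

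## 3. Notations and Regularity Conditions

Let $s^{(0)}(\beta,t)=E\{I(X\ge t)e^{\beta^TZ}\}$ and $l(\beta)=E[\Delta\{\beta^TZ-\log s^{(0)}(\beta,X)\}]$. The target $\beta_0$ is the maximizer of $l$ (Struthers & Kalbfleisch, 1986), and the loss is

$$D(\beta)=l(\beta_0)-l(\beta).$$

This is the population form of the Kullback–Leibler distance used by Ni & Cai (2017). It excludes the approximation error common to all fits.

Write $w=e^{\beta_0^TZ}$, $s^{(0)}(t)=s^{(0)}(\beta_0,t)$ and $N(t)=\mathrm{pr}(X\le t,\Delta=1)$. Let $E_t$ and $\mathrm{var}_t$ refer to the law with relative density $I(X\ge t)w/s^{(0)}(t)$, and put $e(t)=E_tZ$. Define

$$\Sigma=\int\mathrm{var}_t(Z)\,dN(t),\qquad \xi=\Delta\{Z-e(X)\}-w\int_{[0,X]}\frac{Z-e(t)}{s^{(0)}(t)}\,dN(t),\qquad \Gamma=E\xi\xi^T.$$

The equation $\nabla l(\beta_0)=0$ gives $E\xi=0$. We call the model *correct* if the Cox model holds with conditionally independent censoring. In that case $\beta_0$ is the true coefficient and $\Gamma=\Sigma$.

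Put $L=\log(nd)$ and define the effective sparsity

$$s_n=\sum_j\min(n\beta_{0j}^2,1).$$

We assume the following for a constant $C_1$.

(A) $\mathrm{pr}(X=\tau)\ge1/C_1$.

(B) $E\exp\{(u^TZ)^2/C_1\}\le2$ for every unit vector $u$.

(C) The maximizer $\beta_0$ exists, and $|\beta_0^TZ|\le C_1$ almost surely.

(D) $\mathrm{eigen}_{\min}(\Sigma)\ge\kappa+1/C_1$ and $\mathrm{eigen}_{\min}(\Gamma)\ge1/C_1$.

(E) $L^{43}\le K_n\le n/L^{135}$.

Condition (A) keeps the risk sets large. Conditions (B) and (C) make $\xi$ sub-Gaussian and bound $\Sigma$ and $\Gamma$ from above. Condition (D) requires the curvature of the likelihood to exceed the concavity of the penalty, as in Loh & Wainwright (2015). The exponents in (E) have not been optimized.

Below, $c$ and $C$ are positive constants depending only on $C_1$ and $\rho$, and $n$ is sufficiently large. Conditions (C) and (D) give $\|\beta_0\|\le C$. The score equation and the sub-Gaussian bound on third cumulants give

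$$D(\beta_0+u)=\int\log E_te^{u^T\{Z-e(t)\}}dN(t)=\tfrac12u^T\Sigma u+O(\|u\|^3),\qquad\|u\|\le1.\tag{1}$$

By convexity, $D(\beta_0+u)\ge c\min(\|u\|^2,\|u\|)$ for all $u$.

## 4. Asymptotic Properties of the Information Criteria

Proofs not given here are in the Supporting Materials. There are two main difficulties. A single large fitted risk can dominate the risk sets and destroy the curvature of $\ell_n$. Also, model size is a discontinuous function of a non-Gaussian score whose dimension may exceed $n$.

We first record that good candidates exist.

**LEMMA 1:** *Under Conditions (A) to (E), if $1\le s_n\le K_n/L$, then with probability at least $1-1/n$ some candidate has $nD(\beta)\le CLs_n$.*

The main result compares the criterion with the realized loss.

**THEOREM 1:** *Under Conditions (A) to (E), the following holds with probability at least $1-1/n$. Every candidate with $nD(\beta)\le LK_n$ or $\ell_n(\beta_0)-\ell_n(\beta)\le LK_n$ satisfies*

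$$\big|n\,\mathrm{TIC}+\ell_n(\beta_0)-nD(\beta)\big|\le C\{L^{-2}nD(\beta)+L^{40}\},\tag{2}$$

$$|\alpha|+n\|\beta-\beta_0\|^2\le C\{L\,nD(\beta)+L^{40}\}.\tag{3}$$

*If the model is correct and the penalty is the Lasso, then (2) also holds for AIC.*

Now suppose that $L^{43}\le s_n\le K_n/L$. Since $s_n\le|\alpha|+n\|\beta-\beta_0\|^2$, inequality (3) gives $nD(\beta)\ge cL^{42}$ for every candidate covered by Theorem 1. The right side of (2) is then at most $CL^{-2}nD(\beta)$.

Let $\beta$ be any candidate with $nD(\beta)\le LK_n/2$; Lemma 1 supplies one. Because $\widehat{\mathrm{df}}\ge0$, a selected candidate $\hat\beta$ satisfies

$$\ell_n(\beta_0)-\ell_n(\hat\beta)\le n\,\mathrm{TIC}(\hat\beta)+\ell_n(\beta_0)\le(1+CL^{-2})nD(\beta)+1\le LK_n.$$

Thus Theorem 1 covers $\hat\beta$, and

$$(1-CL^{-2})nD(\hat\beta)\le(1+CL^{-2})nD(\beta)+1.$$

Replacing AIC by GIC adds an error $|a_n-1||\alpha|\le CL|a_n-1|\,nD$, by (3). This proves the next theorem.

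**THEOREM 2:** *Assume Conditions (A) to (E) and $L^{43}\le s_n\le K_n/L$. With probability at least $1-2/n$, every candidate selected by TIC satisfies*

$$D(\hat\beta)\le\Big(1+\frac{C}{L^2}\Big)\inf_{\mathcal C}D(\beta).$$

*If the model is correct, the penalty is the Lasso and $L|a_n-1|\to0$, the same holds for GIC with the factor $1+C(L^{-2}+L|a_n-1|)$. Both statements remain true when $\mathcal C$ is replaced by any data-dependent subset containing a candidate with $nD(\beta)\le LK_n/2$.*

For fixed $0<\delta<1/3$, the growth conditions hold when $n^\delta\le s_n\le n^{1-2\delta}$, $K_n=\lfloor n^{1-\delta}\rfloor$ and $\log d\le n^{\delta/136}$. All $d$ coefficients may be nonzero.

The restrictions on GIC cannot be dropped, even when $d^4/n\to0$.

**THEOREM 3:** *Fix $\rho$ and a sequence $a_n\ge0$. Let $d=\lfloor n^{1/5}\rfloor$ and $K_n=\lfloor n^{1/2}\rfloor$. There are $\epsilon>0$ and a sequence of laws with bounded covariates, satisfying Conditions (A) to (E) and $L^{43}\le s_n\le K_n/L$, such that along a subsequence*

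$$\mathrm{pr}\Big\{D(\hat\beta)\ge(1+\epsilon)\inf_{\mathcal C}D\ \text{ for every }\hat\beta\text{ selected by GIC}\Big\}\to1.$$

*Unless the penalty is the Lasso and $a_n\to1$, these laws can be taken to be correct Cox models. In the remaining case they can be taken to be Cox models with one binary covariate omitted.*

## 5. Discussion

Under our conditions, the answer to the question of Ni & Cai (2017) depends on the penalty. For the Lasso in a correct model, AIC is efficient. For SCAD and MCP, no multiple of model size gives efficiency over the whole class. TIC is efficient for all three, whether or not the model is correct. Theorem 3 does not conflict with Zhang et al. (2010) or Flynn et al. (2013), because shrinkage is not negligible in its examples.

The results are asymptotic. The logarithmic exponents are too large to give numerical guarantees at realistic sample sizes, and we report no simulations. We have not covered bounded $s_n$, fits above the cap, time-dependent covariates, unbounded linear predictors, or concavity exceeding the smallest eigenvalue of $\Sigma$.

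---

# Supporting Materials

Rescale by $\theta=n^{1/2}\beta$, $\theta_0=n^{1/2}\beta_0$ and $\mu=n^{1/2}\lambda$. Write $h=\theta-\theta_0$, and likewise $\hat h=\hat\theta-\theta_0$. Put

$$\ell(\theta)=\ell_n(\beta)-\ell_n(\beta_0),\qquad p_\mu(\theta)=\sum_jP_\mu(|\theta_j|),\qquad S_n=\nabla\ell(\theta_0),\qquad S=n^{-1/2}\sum_i\xi_i.$$

Then $\hat H=-\nabla^2\ell$. The function $p_\mu+\kappa\|\cdot\|^2/2$ is convex. We write $\partial p_\mu(\theta)$ for its subdifferential minus $\kappa\theta$, so stationarity means $\nabla\ell\in\partial p_\mu$. Differentiating in $\mu$ gives

$$|p_\mu(\theta)-p_{\mu'}(\theta)|\le2|\mu-\mu'|\,\|\theta\|_1.\tag{S1}$$

With $\pi_l=(\pi_{li})_i$, the convex function $B(\theta)=S_n^Th-\ell(\theta)$ satisfies

$$B(\theta)=\sum_l\Delta_l\,\mathrm{KL}\{\pi_l(\theta_0)\,\|\,\pi_l(\theta)\}.$$

Set $K=\lfloor n/L^{133}\rfloor$, so that $K\ge L^2K_n-1$, and define

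$$\mathcal T(M)=\{\theta:\|\theta\|_0\le M,\ \|h\|^2\le M\},\qquad \mathcal S(M)=\{v+t\theta_0:\|v\|_0\le M,\ t\in\mathbb R\},$$

$$\mathcal U=\{\theta:B(\theta)\le n/L^4\}.$$

"With high probability" means with probability at least $1-(nd)^{-10}$. We intersect $O(n^4)$ such events.

**LEMMA 2:** *With high probability, the following hold for all $1\le M\le L^3K$, all unit $u\in\mathcal S(M)$ and all $\theta$.*

*(a) $\max_i\|Z_i\|_\infty\le CL^{1/2}$, $\pi_{li}(\theta_0)\le C/n$ and $|u^T\bar Z_l(\theta_0)|\le C$.*

*(b) $|u^TS|+|u^TS_n|\le C(ML)^{1/2}$ and $|u^T(S_n-S)|\le CMLn^{-1/2}$.*

*(c) If $n^{-1/2}\max_i|Z_i^Th|\le\epsilon\le1$, then at $\theta$,*
$$|u^T(\hat H-\Sigma)u|+|u^T(\hat\Gamma-\Gamma)u|\le C\{\epsilon+(ML/n)^{1/2}\}.$$

*(d) If $\theta\in\mathcal U$, then $u^T\hat H(\theta)u\ge u^T\Sigma u-C/L$.*

*(e) If $\|\theta\|_0\le M$ and $-\ell(\theta)\le ML$, then $\|h\|^2+B(\theta)\le CML$.*

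*Proof.* The first bound in (a) follows from (B). If $W$ has bounded sub-exponential norm and $1\le x\le n$, then with probability at least $1-Ce^{-x}$,

$$\sup_t\Big|n^{-1}\sum_iI(X_i\ge t)W_i-E\{I(X\ge t)W\}\Big|\le C(x/n)^{1/2}.\tag{S2}$$

To see this, symmetrize the exponential moment. Given the data, the resulting process consists of partial sums of independent symmetric variables. Lévy's inequality reduces the claim to the exponential moment bound in Bernstein's inequality. The same proof applies to $I(X\le t)$.

Take $x=C'ML$ with $C'$ large. The unit vectors of $\mathcal S(M)$ have an $(nd)^{-5}$-net of size $e^{CML}$. The empirical quantities below are $(nd)^3$-Lipschitz in $u$ when the first bound in (a) holds. It therefore suffices to prove their concentration for fixed $u$, with failure probability $Ce^{-x}$.

Put $f=u^TZ$, and let $S^{(0)}$ and $N_n$ be the empirical versions of $s^{(0)}$ and $N$. Apply (S2) to $w$, $wf$ and $wf^2$. Since $s^{(0)}\ge c$, the risk-set means and variances of $f$ at $\theta_0$ are uniformly within $C(x/n)^{1/2}$ of $E_tf$ and $\mathrm{var}_tf$. This proves (a). Hoeffding's inequality for $\Delta\,\mathrm{var}_Xf$ then proves the bound on $\hat H(\theta_0)$ in (c).

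Next apply (S2), with $I(X\le t)$, to $\Delta/s^{(0)}(X)$ and $\Delta u^Te(X)/s^{(0)}(X)$. It gives

$$|u^T\{\hat\xi_i(\theta_0)-\xi_i\}|\le C(x/n)^{1/2}(1+|f_i|).$$

Bernstein's inequality for $f^2$ and $(u^T\xi)^2$ proves the bound on $\hat\Gamma(\theta_0)$. Moving to $\theta$ as in (c) multiplies each weight by a factor in $[e^{-2\epsilon},e^{2\epsilon}]$. This changes each risk-set mean and variance by $O(\epsilon)$, and $u^T\hat\xi_i$ by $O\{\epsilon(1+|f_i|)\}$. Part (c) follows.

For (b), let $A_n(t)=n^{-1}\sum_iI(X_i\ge t)w_i\{f_i-u^Te(t)\}$, so that $\sup|A_n|\le C(x/n)^{1/2}$. Direct calculation gives

$$n^{-1/2}u^T(S-S_n)=\int A_n\Big(\frac1{S^{(0)}}-\frac1{s^{(0)}}\Big)dN_n+\int\frac{A_n}{s^{(0)}}\,d(N_n-N).$$

The first integral is $O(x/n)$. The second is a double average whose diagonal contributes $O(1/n)$. For independent observations $O_i$ with independent copies $O_i'$, de la Peña & Montgomery-Smith (1995) proved that, for any kernel $k$ and a universal $C$,

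$$\mathrm{pr}\Big\{\Big|\sum_{i\ne l}k(O_i,O_l)\Big|\ge y\Big\}\le C\,\mathrm{pr}\Big\{C\Big|\sum_{i\ne l}k(O_i,O_l')\Big|\ge y\Big\}.$$

We may thus replace $N_n$ by an independent copy, at the cost of another diagonal term. Conditional on $A_n$, Hoeffding's inequality bounds the integral by $Cx/n$. Together with the sub-Gaussian tail of $u^TS$, this proves (b).

For (d), let $\tilde f$ be $f$ truncated at $\pm CL^{1/2}$. Bernstein's inequality gives $n^{-1}\sum_i(f_i-\tilde f_i)^2\le2L^{-2}$. Truncation is 1-Lipschitz and so does not increase variance. Using (a),

$$\mathrm{var}_{\pi_l(\theta)}f\ge\mathrm{var}_{\pi_l(\theta)}\tilde f\ge\mathrm{var}_{\pi_l(\theta_0)}f-C/L-CL\|\pi_l(\theta)-\pi_l(\theta_0)\|_1.$$

By Pinsker's inequality, $n^{-1}\sum_l\Delta_l\|\pi_l(\theta)-\pi_l(\theta_0)\|_1\le(2B/n)^{1/2}\le2L^{-2}$. Averaging over failures proves (d).

For (e), convexity gives $-\ell\le ML$ on the segment from $\theta_0$ to $\theta$. While the segment remains in $\mathcal U$, part (d) gives $B(\theta_0+th)\ge ct^2\|h\|^2$. Part (b) then gives $B\le ML+C(MLB)^{1/2}$, so $B\le CML<n/L^4$. By continuity the segment cannot leave $\mathcal U$. ∎

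The next lemma shows that no subject receives an abnormal fitted risk. It uses a leave-one-out comparison, a device familiar from El Karoui et al. (2013). Let $J=\{j:|\theta_{0j}|\ge1\}$.

**LEMMA 3:** *With high probability the following holds for all $0<\mu\le n$ and $0\le\nu\le n$. Let $p=p_\mu+\nu\sum_{j\notin J}|\theta_j|$. Every stationary point $\hat\theta\in\mathcal T(K)$ of $\ell-p$ satisfies $B(\hat\theta)\le CKL$ and $n^{-1/2}\max_i|Z_i^T\hat h|\le L^{-65}$.*

*Proof.* Round $(\mu,\nu)$ up to a grid of spacing $n^{-2}$, and call the resulting penalty $\tilde p$. By (S1), $|p-\tilde p|\le1$ on $\mathcal T(K)$.

Let $\bar\theta$ be a nonrandom minimizer of $\tilde p$ on $\mathcal T(K)$. Let $\theta^{(i)}$ maximize $\ell^{(i)}-\tilde p$ on $\mathcal T(K)$, where $\ell^{(i)}$ is the log partial likelihood without subject $i$. Both points are independent of $Z_i$. With high probability, for all $i$ and all grid points,

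$$|Z_i^T(\bar\theta-\theta_0)|+|Z_i^T(\theta^{(i)}-\theta_0)|\le C(LK)^{1/2}.\tag{S3}$$

Lemma 2(b,c) gives $-\ell(\bar\theta)\le CKL^{1/2}$. By concavity of $\ell$ and stationarity,

$$\ell(\bar\theta)-\ell(\hat\theta)\le p(\bar\theta)-p(\hat\theta)+\tfrac\kappa2\|\bar\theta-\hat\theta\|^2\le2+2K.$$

Lemma 2(e) now gives $B(\hat\theta)\le CKL$.

Up to a constant,

$$R_i=\ell-\ell^{(i)}=\Delta_i\log\pi_{ii}+\sum_{l\ne i}\Delta_l\log(1-\pi_{li}).$$

Between $\theta,\theta'\in\mathcal T(K)$, both $\log\pi_{ii}$ and the logit of any nonzero $\pi_{li}$ change by at most $C(LK/n)^{1/2}\|\theta-\theta'\|$. Also, $\log(1-\pi)$ is concave in the logit, with derivative $-\pi$. Jensen's inequality, (S3) and Lemma 2(a) give

$$\pi_{li}(\theta^{(i)})\le\pi_{li}(\theta_0)\exp\big[n^{-1/2}\{Z_i-\bar Z_l(\theta_0)\}^T(\theta^{(i)}-\theta_0)\big]\le C/n.$$

Since $LK/n\to0$, it follows that

$$R_i(\theta)-R_i(\theta^{(i)})\le\|\theta-\theta^{(i)}\|,\qquad\theta\in\mathcal T(K).\tag{S4}$$

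The definitions of $\bar\theta$ and $\theta^{(i)}$ imply $\ell^{(i)}(\theta^{(i)})\ge\ell^{(i)}(\bar\theta)$. By (S4), $\ell(\theta^{(i)})\ge\ell(\bar\theta)-2K^{1/2}$, so Lemma 2(e) puts $\theta^{(i)}$ in $\mathcal U$. Lemma 2(d) therefore applies on the segment from $\hat\theta$ to $\theta^{(i)}$. With (D), stationarity and (S4), it gives

$$c\|\hat\theta-\theta^{(i)}\|^2\le(\ell-p)(\hat\theta)-(\ell-p)(\theta^{(i)})\le2+\|\hat\theta-\theta^{(i)}\|.$$

Hence $\|\hat\theta-\theta^{(i)}\|\le C$. This difference has at most $2K$ nonzero entries, so $|Z_i^T(\hat\theta-\theta^{(i)})|\le C(LK)^{1/2}$. Combine this with (S3) and $(LK/n)^{1/2}\le L^{-66}$. ∎

For such $\hat\theta$, Lemma 2(c) applies along the segment from $\theta_0$. Polarization and Taylor's formula give, for $u\in\mathcal S(2L^2K)$,

$$|u^T\{\nabla\ell(\hat\theta)-S_n+\Sigma\hat h\}|\le L^{-63}\|u\|\|\hat h\|,\qquad|\ell(\hat\theta)-S_n^T\hat h+\tfrac12\hat h^T\Sigma\hat h|\le L^{-63}\|\hat h\|^2.\tag{S5}$$

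***Proof of Lemma 1.*** Let $\theta^J$ equal $\theta_0$ on $J$ and zero elsewhere. Then $|J|\le s_n$ and $\|\theta^J-\theta_0\|^2\le s_n$. Take $\mu=CL^{1/2}$ large enough that $\|S_n\|_\infty\le\mu/4$ in Lemma 2(b). We use continuation in the parameter $\nu$ of Lemma 3.

First let $\hat\theta\in\mathcal T(K)$ be stationary for some $\nu$, and put $u=\hat\theta-\theta^J$. Choose $v\in\partial p(\theta^J)$ agreeing with $S_n$ outside $J$. Monotonicity of subgradients gives $\{\nabla\ell(\hat\theta)-v\}^Tu\ge-\kappa\|u\|^2$. By (S5) and (D), $c\|u\|^2\le C\mu s_n^{1/2}\|u\|$. Thus

$$\|u\|^2+\|\hat h\|^2\le C\mu^2s_n.$$

Let $J'=J\cup\mathrm{supp}(\hat\theta)\cup\{j:|\partial_j\ell(\hat\theta)|\ge\mu\}$. Each $j\in J'\setminus J$ has either $|u_j|\ge\mu/2$ or $|\partial_j\ell(\hat\theta)-S_{nj}|\ge\mu/4$. There are at most $Cs_n$ indices of the first kind. For any $k\le K$ indices of the second kind, (S5) gives $\mu k^{1/2}/4\le C\|\hat h\|$. Hence $|J'|\le Cs_n\le K_n$.

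Let $\mathcal V$ be the set of $\nu\in[0,n]$ admitting a stationary point in $\mathcal T(K)$. It is closed, because $\mathcal T(K)$ is compact and subdifferentials have closed graphs.

It is also relatively open. Given $\hat\theta$ as above, the objective is strongly concave on the compact convex set $\mathcal U\cap\{\mathrm{supp}(\theta)\subset J'\}$, by Lemma 2(d). Its maximizer there is continuous in $\nu$ and equals $\hat\theta$ at the given value. For nearby $\nu$, this maximizer has $B<n/L^4$, $\|h\|^2<K$ and $|\partial_j\ell|<\mu$ outside $J'$. It is therefore stationary and lies in $\mathcal T(K)$.

Finally, $n\in\mathcal V$. With high probability $\max_i|Z_i^T(\theta^J-\theta_0)|\le C(Ls_n)^{1/2}$, so $B(\theta^J)\le Cs_n$. Comparison with $\theta^J$ shows that the maximizer on $\mathcal U\cap\{\mathrm{supp}(\theta)\subset J\}$ satisfies

$$c\|h\|^2\le B(\theta)\le Cs_n+2\mu s_n^{1/2}(\|h\|+s_n^{1/2}).$$

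It thus lies in $\mathcal T(K)$ and in the interior of $\mathcal U$. It is stationary for $\nu=n$, since $\|\nabla\ell\|_\infty\le C(nL)^{1/2}<n$.

Hence $0\in\mathcal V$. The bounds on $|J'|$ and $\|\hat h\|$, together with (1), finish the proof. ∎

Let $G\sim N(0,\Gamma)$. The next lemma applies the smoothed-maximum Lindeberg method (Chatterjee, 2005; Chernozhukov et al., 2013) to exponential moments.

**LEMMA 4:** *Let $L^{43}\le M\le n/L^{130}$. For a nonrandom nonempty set $\mathcal A\subset\mathcal T(M)$ and a nonrandom bounded function $f$ on it, put $\Psi(z)=\sup_{\theta\in\mathcal A}\{z^Th+f(\theta)\}$. There is a number $\psi$ such that each of $|\Psi(S)-\psi|$ and $|\Psi(G)-\psi|$ is at most $L^{-20}M$ with high probability.*

*Proof.* Partition $\mathcal A$ into at most $e^{CML}$ cells of diameter at most $(nd)^{-2}$. For cell $k$, take a representative $h_k$ and let $f_k$ be the supremum of $f$ on it. Put $b=L^{22}$ and

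$$\Psi_b(z)=b^{-1}\log\sum_ke^{b(z^Th_k+f_k)}.$$

Then $|\Psi_b(z)-\Psi(z)|\le CML/b+\|z\|(nd)^{-2}$.

Fix $z$, and let $\langle\cdot\rangle$ denote averaging with weights proportional to the summands. Let $x$ be $n^{-1/2}\xi$ or $n^{-1/2}G$, and put $Y=\langle e^{bx^Th}\rangle$. For $q=t/b\in[-1,1]$,

$$e^{t\Psi_b(z+x)}=e^{t\Psi_b(z)}Y^q.$$

Each $bx^Th_k$ is centered, with sub-Gaussian norm at most $C\sigma$, where $\sigma=b(M/n)^{1/2}\to0$. Jensen's inequality gives $E|Y-1|^6\le C\sigma^6$ and $EY^{-8}\le C$. Moreover,

$$Y^q=1+q(Y-1)+\tfrac12q(q-1)(Y-1)^2+O\{|q||Y-1|^3(1+Y^{-4})\}.$$

Expanding the exponential in $Y$, we obtain for both choices of $x$

$$EY^q=1+\frac{qb^2}{2n}\langle h^T\Gamma h\rangle+\frac{q(q-1)b^2}{2n}\langle h\rangle^T\Gamma\langle h\rangle+O(|q|\sigma^3).$$

Replace the $n$ summands of $S$ by Gaussian ones, one at a time. Each replacement changes the exponential moment by a factor $\exp\{O(|q|\sigma^3)\}$. Since $\Psi_b$ is $M^{1/2}$-Lipschitz, Gaussian concentration gives, with $\psi=E\Psi_b(G)$,

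$$\log Ee^{t\{\Psi_b(S)-\psi\}}\le C|t|b^2M^{3/2}n^{-1/2}+Ct^2M.$$

The same bound holds for $G$. Apply Markov's inequality with $t=\pm(L/M)^{1/2}$. With high probability the total error is at most

$$CM\{L/b+b^2(M/n)^{1/2}+(L/M)^{1/2}\}\le CL^{-21}M.\qquad∎$$

We next study a quadratic problem. For fixed $\mu$, define

$$F_z(\theta)=z^Th-\tfrac12h^T\Sigma h-p_\mu(\theta).$$

By (D) it is strongly concave, and its maximizer $\theta(z)$ is $C$-Lipschitz in $z$. Write $h(z)=\theta(z)-\theta_0$, $V(z)=\max F_z$ and $g(z)=z-\Sigma h(z)\in\partial p_\mu\{\theta(z)\}$. The subgradient inequality, with subgradient $\mu\,\mathrm{sgn}(\theta_j)$ wherever $\theta_j(z)=0$, gives

$$V(z)-F_z(\theta)\ge c\|\theta-\theta(z)\|^2+\sum_{j:\theta_j(z)=0}\{\mu-|g_j(z)|\}|\theta_j|.\tag{S6}$$

Let $Q(\theta)$ be $(\Sigma_\alpha+\Omega)^{-1}$ padded with zeros, and put $\mathrm{df}(\theta)=\mathrm{tr}\{Q(\theta)\Gamma\}$. The *type* of coordinate $j$ records whether $\theta_j=0$ and, if not, the value $\rho''(|\theta_j|/\mu)$. We always have $\|Q\|\le C$. Changing one type changes $Q$ by a matrix of rank one, by the block inverse or Sherman–Morrison formula. It therefore changes $\mathrm{df}$ by at most $C$.

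Put $\delta=L^{-5}$. Call $j$ *borderline* at $z$ in either of two cases:

- $\theta_j(z)=0$ and $|g_j(z)|\ge\mu-\delta$;
- $\theta_j(z)\ne0$ and $|\theta_j(z)|$ is within $\delta$ of zero or of a knot of $P_\mu'$.

Let $\mathcal N(z)$ count the borderline coordinates, and put $m=E\|h(G)\|^2$.

**LEMMA 5:** *For each $\mu>0$ there is a set $\mathcal Z$ with $\mathrm{pr}(G\in\mathcal Z)\ge1/2$ on which*

$$\big|\|h(z)\|-m^{1/2}\big|\le C,\qquad\|z\|_\infty\le CL^{1/2},\qquad\|\theta(z)\|_0\le CL(m+1),$$

$$\mathcal N(z)\le C\{\delta L^{3/2}(m+1)+1\},\qquad|z^Th(z)-\mathrm{df}\{\theta(z)\}|\le C\{L(m+1)\}^{1/2}.$$

*Proof.* Vary $z_j$ with the other coordinates fixed. The maximizer subject to $\theta_j=0$ does not depend on $z_j$. Hence $\theta_j(z)=0$ exactly on an interval $|z_j-z_j^0|\le\mu$, and there $g_j=z_j-z_j^0$.

Suppose that increasing $z_j$ by $y>0$ changes $\theta(z)$ by $u$. Monotonicity of subgradients gives $yu_j\ge c\|u\|^2$, so $\theta_j$ is nondecreasing. On either half-line outside the interval, $g_j$ is then nonincreasing, so $y\le(\Sigma u)_j\le C\|u\|$. Thus $u_j\ge cy$ on each half-line. In particular, the borderline values of $z_j$ have Lebesgue measure at most $C\delta$.

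Given the other coordinates, $G_j$ is normal with variance in $[c,C]$. Call points within $CL^{1/2}$ of its mean *central*; the others have probability at most $1/d$. The density varies by a bounded factor on any interval of length $4L^{-1/2}$ containing a central point. Let $r_j$ be the conditional probability that $\theta_j(G)\ne0$.

Every borderline point is within $\delta$ of one of the half-lines. The density at a central borderline point is therefore at most $CL^{1/2}r_j$. So the conditional probability of being borderline is at most $C\delta L^{1/2}r_j+1/d$.

Next tile the half-lines by intervals of length $L^{-1/2}$. On each tile containing a central point, the slope bound makes the conditional mean of $h_j^2$ at least $c/L$. Thus $r_j\le CL\,E(h_j^2\mid G_{-j})+1/d$. Summing over $j$,

$$E\|\theta(G)\|_0\le CLm+1,\qquad E\mathcal N(G)\le C\delta L^{3/2}(m+1)+1.$$

Almost surely no coordinate lies exactly on a boundary between types. The types are then locally constant, and differentiating the stationarity equations gives $\nabla h=Q$. For Lipschitz $h$, the second-order Stein formula (Bellec & Zhang, 2021, Theorem 2.1) states that

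$$E\{G^Th-\mathrm{tr}(\Gamma\nabla h)\}^2=E(h^T\Gamma h)+E\,\mathrm{tr}\{(\Gamma\nabla h)^2\}.$$

The right side is at most $CL(m+1)$. The Gaussian Poincaré inequality gives $\mathrm{var}\|h(G)\|\le C$. Markov's inequality and the Gaussian tail bound complete the proof. ∎

***Proof of Theorem 1.*** We locate the Cox fit by comparing constrained optimal values, as Miolane & Montanari (2021) and Han & Shen (2023) do in linear regression. A small perturbation of the fit lets this comparison also determine most of its support.

*Step 1: reduction to the quadratic problem.* Let $(\mu,\hat\theta)$ be a candidate covered by the theorem. By (1) or Lemma 2(e), $\|\hat h\|^2\le CLK_n$, so $\hat\theta\in\mathcal T(K)$. If $\mu>n$, the bounds $\|\hat\theta\|\le Cn^{1/2}$ and $\|\nabla\ell\|_\infty\le C(nL)^{1/2}$ force $\hat\theta=0$. That point is also stationary at $\mu=n$, so we may assume $\mu\le n$.

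Round $\mu$ up to a multiple $\mu'$ of $n^{-2}$. Put

$$M=\big\lceil\max(\|\hat\theta\|_0,\|\hat h\|^2,L^{43})\big\rceil\le K,\qquad\mathcal T^*=\mathcal T(L^2M),\qquad\theta^+=\hat\theta+L^{-9}\mathrm{sgn}(\hat\theta),$$

where $\mathrm{sgn}(0)=0$. Then $\theta^+\in\mathcal T^*$.

At tuning parameter $\mu$, the point $\hat\theta$ maximizes $F_{z'}$ exactly for $z'=\nabla\ell(\hat\theta)+\Sigma\hat h$. Stationarity and concavity of $P_\mu$ give $F_{z'}(\theta^+)\ge F_{z'}(\hat\theta)-CL^{-18}M$. By (S5) and Lemma 2(b),

$$|u^T(z'-S)|\le L^{-60}M^{1/2}\|u\|,\qquad u\in\mathcal S(2L^2M).$$

From now on, $F_z$, $\theta(z)$, $m$ and $\mathcal Z$ refer to $\mu'$. Using (S1), we conclude that

$$\min\{F_S(\hat\theta),F_S(\theta^+)\}\ge\sup_{\mathcal T^*}F_S-CL^{-18}M.\tag{S7}$$

There are at most $n^4$ possible pairs $(\mu',M)$. For each pair we apply Lemma 4, at scale $L^2M$, to the suprema of $F_z$ over at most three nonrandom subsets $\mathcal A$ of $\mathcal T^*$. We work on the intersection of these events. Denote the centering numbers by $\psi(\mathcal A)$; the error in each application is $L^{-18}M$.

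*Step 2: $m\le9M$.* Suppose that $m>9M$, and take $z\in\mathcal Z$. Let $\theta^\circ$ maximize $F_z$ on $\mathcal T(M)$, and put $v=\theta(z)-\theta^\circ$. Lemma 5 gives $\|v\|^2\ge m/4$ and $\|v\|_0\le CLm$. We can write

$$F_z(\theta^\circ+u)-F_z(\theta^\circ)=\sum_jf_j(u_j)-\tfrac12u^T(\Sigma-\kappa I)u,$$

where each $f_j$ is concave and $f_j(0)=0$. Taking $u=v$ shows that $\sum_jf_j(v_j)\ge c\|v\|^2$.

For a small constant $t\in(0,1)$, the numbers $tf_j(v_j)-(\|\Sigma\|+1)t^2v_j^2$ therefore sum to at least $cm$. At most $CLm$ of them are nonzero, so some set of at most $M$ of them sums to at least $cM/L$. Let $u=tv$ on that set and $u=0$ elsewhere. By concavity of the $f_j$,

$$F_z(\theta^\circ+u)-F_z(\theta^\circ)\ge cM/L+\|u\|^2.$$

If $\|u\|^2>M$, shrink $u$ to norm $M^{1/2}$; by concavity of $F_z$ the gain is still at least $M$. In either case the new point lies in $\mathcal T(4M)\subset\mathcal T^*$. Hence

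$$\sup_{\mathcal T^*}F_z-\sup_{\mathcal T(M)}F_z\ge cM/L\qquad(z\in\mathcal Z).$$

Since $\mathrm{pr}(G\in\mathcal Z)\ge1/2$, Lemma 4 gives the same inequality at $z=S$, less $4L^{-18}M$. This contradicts (S7), because $\hat\theta\in\mathcal T(M)$.

*Step 3: a Gaussian counterpart of the fit.* By Step 2 and Lemma 5, $\theta(z)\in\mathcal T^*$ for $z\in\mathcal Z$. Let $\mathcal Z'$ be the part of $\mathcal Z$ on which $|V(z)-\psi(\mathcal T^*)|\le L^{-18}M$. Its Gaussian probability is at least $1/3$. Put $r=L^{-17}M$ and define the nonrandom set

$$\mathcal A=\{\theta\in\mathcal T^*:F_z(\theta)<V(z)-r\text{ for all }z\in\mathcal Z'\}.$$

If $\mathcal A$ is nonempty, the Gaussian half of Lemma 4 gives $\psi(\mathcal A)\le\psi(\mathcal T^*)-r+2L^{-18}M$. The other half then gives

$$\sup_{\mathcal A}F_S\le\sup_{\mathcal T^*}F_S-r+4L^{-18}M.$$

By (S7), $\theta^+\notin\mathcal A$. So there is $z\in\mathcal Z'$ with $V(z)-F_z(\theta^+)\le r$. By (S6),

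$$\|\theta^+-\theta(z)\|^2+\|\hat\theta-\theta(z)\|^2\le Cr.\tag{S8}$$

*Step 4: comparison of types.* If the type of $\hat\theta_j$ at $\mu$ differs from that of $\theta_j(z)$ at $\mu'$, then one of the following holds.

- The coordinate is borderline at $z$. By Lemma 5 there are at most $CL^{-3}M$ of these.
- $|\hat\theta_j-\theta_j(z)|\ge\delta/2$. By (S8) there are at most $Cr/\delta^2=CL^{-7}M$ of these.
- $\hat\theta_j\ne0$, $\theta_j(z)=0$ and $|g_j(z)|<\mu'-\delta$. Each such coordinate contributes at least $\delta L^{-9}$ to (S6) at $\theta^+$. So there are at most $rL^9/\delta=L^{-3}M$ of these.

Consequently,

$$\big|\|\hat\theta\|_0-\|\theta(z)\|_0\big|+\big|\mathrm{df}(\hat\theta)-\mathrm{df}\{\theta(z)\}\big|\le CL^{-3}M.\tag{S9}$$

*Step 5: conclusion.* Put $h^+=\theta^+-\theta_0$. Both $F_S(\theta^+)$ and $F_z(\theta^+)$ are within $Cr$ of $\psi(\mathcal T^*)$, so $|(S-z)^Th^+|\le Cr$. Both $\|S\|_\infty$ and $\|z\|_\infty$ are at most $CL^{1/2}$. Hence

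$$|S^T(h^+-\hat h)|\le CL^{-8}M,\qquad|z^T\{h^+-h(z)\}|\le CL^{1/2}(L^2Mr)^{1/2}=CL^{-7}M.$$

The last bound of Lemma 5 and (S9) now give

$$|S^T\hat h-\mathrm{df}(\hat\theta)|\le CL^{-3}M.$$

By Lemmas 2(c) and 3, $\hat H_\alpha+\Omega$ is positive definite and $|\widehat{\mathrm{df}}-\mathrm{df}(\hat\theta)|\le L^{-60}M$. Combining these bounds with (S5), Lemma 2(b) and (1),

$$|-\ell(\hat\theta)+\widehat{\mathrm{df}}-nD(\hat\beta)|\le CL^{-3}M.\tag{S10}$$

It remains to bound $M$. Lemma 5 and (S8) give $m\le C(\|\hat h\|^2+r+1)$. By (S9),

$$\|\hat\theta\|_0\le CL(\|\hat h\|^2+1)+CL^{-3}M.$$

The definition of $M$ then yields $M\le C(L\|\hat h\|^2+L^{43})$. By (1), $\|\hat h\|^2\le CnD(\hat\beta)$. Substitution in the last two displays proves (2) and (3).

For the Lasso in a correct model, $\Omega=0$ and $\Gamma=\Sigma$, so $\mathrm{df}(\hat\theta)=|\alpha|$. Thus (S10) also holds with $|\alpha|$ in place of $\widehat{\mathrm{df}}$. ∎

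***Proof of Theorem 3.*** *Step 1: the laws.* Let $U$ be Bernoulli$(1/2)$, and let $Z$ be $z_0U$ times a vector of independent random signs. Give the failure time the hazard $\chi^{1-U}\exp(\beta_*^TZ)$, with censoring only at $\tau$. The working model is correct for $\chi=1$. For $\chi=3$ it omits the covariate $U$.

First take $\beta_*=0$. By symmetry, $\beta_0=0$, $e\equiv0$ and $\xi=\{\Delta-\Lambda(X)\}Z$, where $d\Lambda=dN/s^{(0)}$. The matrices $\Sigma$, $\Gamma$ and $E[\{\Delta-\Lambda(X)\}(\Delta-X)ZZ^T]$ are multiples of the identity, with respective multipliers

$$z_0^2\tau\{(1+\chi)/4+O(\tau)\},\qquad z_0^2\tau\{1/2+O(\tau)\},\qquad z_0^2\tau\{1/2+O(\tau)\}.$$

Fix a small $\tau$, and choose $z_0$ so that these multipliers are $1$, $\gamma>0$ and $\omega>0$. Then $\gamma=1$ for $\chi=1$, because the model is correct, and $\gamma\ne1$ for $\chi=3$.

Now fix $v>0$ and take $\beta_{*j}=\omega^{-1}(v/n)^{1/2}\Phi^{-1}\{j/(d+1)\}$, where $\Phi$ is the standard normal distribution function. Relative to the preceding law, one observation has density

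$$1+(\Delta-X)\beta_*^TZ+O\{(\beta_*^TZ)^2\}=1+O(dn^{-1/2}).$$

It follows that $\nabla l(0)=\omega\beta_*+o(\|\beta_*\|)$. Also $-\nabla^2l(\beta)=I+O(dn^{-1/2})$ in operator norm whenever $\|\beta\|\le2\omega\|\beta_*\|$. Hence

$$\beta_0=\omega\beta_*+o(\|\beta_*\|),\qquad\Sigma=I+O(dn^{-1/2}),\qquad\Gamma=\gamma I+O(dn^{-1/2}).$$

Since $\kappa<1$ and $s_n\asymp d$, all the stated conditions hold for large $n$.

The bivariate central limit theorem holds uniformly over pairs $(S_j,S_k)$, and their fourth moments are bounded. By Chebyshev's inequality, the empirical law of $(\theta_{0j},S_j)$ converges in probability to $N(0,v)\otimes N(0,\gamma)$ in quadratic Wasserstein distance.

*Step 2: limits of the loss and the criterion.* At any stationary point, $\theta^T\nabla\ell(\theta)\ge0$, so concavity gives $\ell(\theta)\ge\ell(0)$. Lemma 2(b,c) gives $-\ell(0)\le dL$. By Lemma 2(e), $\|h\|^2\le CdL$ on the set $\{\ell\ge\ell(0)\}$. In particular, a global maximizer, and hence a candidate, exists at every $\lambda$. Lemma 2(b,c) then gives, uniformly over candidates,

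$$\|\nabla\ell(\theta)-S+h\|^2=o_p(d),\qquad-\ell(\theta)=\tfrac12\|h\|^2-S^Th+o_p(d).$$

Let $\eta_\mu$ be the inverse of the one-dimensional map $y\mapsto y+\partial p_\mu(y)$. It has the form

$$\eta_\mu(y)=\mathrm{sgn}(y)\sum_{i\ge0}c_i(|y|-q_i\mu)_+,$$

a finite sum with $1=q_0<q_1<\cdots$. Its behavior near the threshold and at infinity gives

$$c_0=\frac1{1+\rho''(0)}\ge1,\qquad\sum_ic_i=1,\qquad\sum_ic_iq_i=\rho'(\infty)\le1.$$

Stationarity says that $\theta_j=\eta_\mu(\theta_{0j}+S_j+u_j)$ with $\|u\|^2=o_p(d)$.

Put $x=\mu(v+\gamma)^{-1/2}$ and $t=v/(v+\gamma)$, and let $\zeta$ be standard normal with density $\phi$. The functions $\eta_\mu$ are uniformly Lipschitz and the limiting law is continuous. Step 1 and Stein's identity therefore give, uniformly over candidates,

$$\frac{nD(\beta)}d=R(x)+o_p(1),\qquad R(x)=\frac{t\gamma}2+\frac{v+\gamma}2E\{\eta_x(\zeta)-t\zeta\}^2,$$

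$$\frac{|\alpha|}d=\mathrm{pr}(|\zeta|>x)+o_p(1),\qquad\frac{S^Th}d=\gamma\sum_ic_i\,\mathrm{pr}(|\zeta|>q_ix)+o_p(1).$$

These limits are continuous on $[0,\infty]$, and $R>0$.

We need three facts about $R$.

- Its minimizers are finite. Indeed $(|\zeta|-x)_+\le|\eta_x(\zeta)|\le C(|\zeta|-x)_+$, so $E\eta_x^2=o\{E(\zeta\eta_x)\}$ as $x\to\infty$. Thus $R(x)<R(\infty)$ for large $x$.
- Its minimizers tend to $\infty$ as $t\to0$, and to $0$ as $t\to1$. This holds because $E(\eta_x-t\zeta)^2\le\min\{t^2,(1-t)^2\}$ at a minimizer.
- Its right derivative at zero is $R'(0)=-\gamma\rho'(\infty)E|\zeta|\le0$.

*Step 3: a necessary condition for efficiency.* Pass to a subsequence with $a_n\to a\in[0,\infty]$. If $a=\infty$, comparison with the zero fit shows that selected candidates have $|\alpha|=o_p(d)$. Their values of $x$ tend to infinity, and the conclusion follows from $R(\infty)>\min R$.

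If $a<\infty$, then $d^{-1}\{n\,\mathrm{GIC}+\ell_n(\beta_0)\}$ converges uniformly to $R+A$, where

$$A(x)=a\,\mathrm{pr}(|\zeta|>x)-\gamma\sum_ic_i\,\mathrm{pr}(|\zeta|>q_ix),\qquad A'(x)=2\gamma\sum_ic_iq_i\phi(q_ix)-2a\phi(x).$$

If $R$ and $R+A$ have no common minimizer for some $v$, compactness of $[0,\infty]$ gives the conclusion. Suppose instead that they have a common minimizer $x_t$ for every $t\in(0,1)$.

If $x_t>0$, then $A'(x_t)=0$. If $x_t=0$, then $A'(0)\ge-R'(0)\ge0$. Divide by $\phi(x_t)$. Letting $t\to0$ gives $a=\gamma c_0$, and letting $t\to1$ gives $a\le\gamma\rho'(\infty)$. Hence

$$1\le c_0=a/\gamma\le\rho'(\infty)\le1.$$

So $\rho'\equiv1$ and $a=\gamma$.

Unless the penalty is the Lasso and $a_n\to1$, some subsequence violates this conclusion for $\chi=1$. In the remaining case it is violated for $\chi=3$. ∎
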